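# Second-order conditions without normality: lower bounds for a subspace common to the multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremum principle of Arutyunov and Pereira concerns problems with $k$ functional constraints and a closed constraint set $C$. It uses multipliers for which the Hessian of the Lagrangian is nonnegative on a subspace of codimension at most $k$ in an invariant subspace of $C$. This subspace varies with the multiplier. We show that it cannot be fixed, even if $k$ is replaced by an arbitrary function of $k$.

With two equality constraints and a convex set $C$, a common subspace may require codimension at least $c\sqrt n$, where $n$ is the dimension of the invariant subspace. In a Hilbert space, it may require infinite codimension. Without a constraint set, the bound $c\sqrt n$ occurs with three quadratic equations. The numbers two and three are the smallest possible. For $k\ge4$ and convex $C$, we obtain the lower bound $c_kn^{1-2/(k-1)}$.

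## 1. Problem statement

Let $X$ be a vector space, $C\subseteq X$, $f:X\to\mathbb R$ and $F:X\to\mathbb R^k$. We study a local minimizer $x_0$ of the problem

$$(P)\qquad f(x)\to\min,\qquad x\in C,\quad F(x)=0.$$

As in [1], local minimality, the closedness of $C$, and the $C^2$ smoothness of $f$ and $F$ near $x_0$ refer to the finite topology, that is, to finite-dimensional sections. Inequality constraints are also allowed in [1], but our examples will not need them.

For $\lambda=(\lambda_0,\bar\lambda)\in\mathbb R\times\mathbb R^k$, put $L(x,\lambda)=\lambda_0f(x)+\langle\bar\lambda,F(x)\rangle$. We write $L'_\lambda$ and $L''_\lambda$ for the derivatives in $x$ at $x_0$, and $q[x]$ for the value of a quadratic form $q$. The set of multipliers is

$$\Lambda=\{\lambda:\ |\lambda|=1,\ \lambda_0\ge0,\ -L'_\lambda\in N(x_0,C)\},$$

where $N$ is Mordukhovich's normal cone. We compute $\Lambda$ only for convex $C$, where the inclusion has its usual meaning: $L'_\lambda(x-x_0)\ge0$ for all $x\in C$.

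The critical cone $\mathcal K$ consists of the vectors $h$ tangent to $C$ at $x_0$ with $f'(x_0)h\le0$ and $F'(x_0)h=0$. The outer second-order tangent set $O^2_C(x_0,h)$ consists of all $w$ such that $x_0+\varepsilon_jh+\frac12\varepsilon_j^2w+o(\varepsilon_j^2)\in C$ for some $\varepsilon_j\downarrow0$, within a finite-dimensional subspace. With $\sigma$ denoting the support function, put

$$\Omega(\lambda;h,\mathcal T)=L''_\lambda[h]-\sigma(-L'_\lambda,\mathcal T).$$

**Definition 1.1.** A set $\Sigma\subseteq\Lambda$ is *adequate* if, for every $h\in\mathcal K$ and every convex $\mathcal T\subseteq O^2_C(x_0,h)$, some $\lambda\in\operatorname{conv}\Sigma$ satisfies $\Omega(\lambda;h,\mathcal T)\ge0$.

Fix an invariant linear subspace $\mathcal I$, that is, one with $C+\mathcal I\subseteq C$. Let $\Lambda(x_0,\mathcal I)$ consist of the $\lambda\in\Lambda$ for which $L''_\lambda\ge0$ on some subspace $\Pi\subseteq\mathcal I\cap\operatorname{Ker}F'(x_0)$ with $\operatorname{codim}_{\mathcal I}\Pi\le k$. The **extremum principle** of [1] states that $\Lambda(x_0,\mathcal I)$ is adequate.

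The subspace $\Pi$ depends on $\lambda$, and we ask what it costs to remove this dependence. For a subspace $\Pi\subseteq\mathcal I$, put

$$\Lambda_\Pi=\{\lambda\in\Lambda:\ L''_\lambda[y]\ge0\ \ \forall y\in\Pi\}.$$

**Definition 1.2.** The *common codimension* $\varkappa$ is the least value of $\operatorname{codim}_{\mathcal I}\Pi$ for which $\Lambda_\Pi$ is adequate. If no finite value works, then $\varkappa=\infty$.

The choice $\Pi=\{0\}$ gives $\varkappa\le\dim\mathcal I$. A bound in terms of $k$ alone would be of real use. It would replace the nonconvex condition defining $\Lambda(x_0,\mathcal I)$ by one linear operator inequality in $\lambda$. For a single pair $(h,\mathcal T)$, the extremum principle and Carathéodory's theorem do give a subspace of codimension at most $k(k+2)$. The question is whether one subspace can serve all such pairs.

## 2. Main results

We call $(P)$ a *model problem* if:

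- $X$ is a separable Hilbert space and $C$ is closed and convex;
- $f$ and $F$ are continuous polynomials of degree at most two;
- $x_0=0$ is the unique global minimizer;
- $F'(0)C=\mathbb R^k$, so that Robinson's constraint qualification holds.

**Theorem 2.1. (Two constraints)** *Let $k=2$.*

*(a) For every integer $r\ge1$, there is a finite-dimensional model problem with $\dim\mathcal I=2(2r+1)^2$ and $\varkappa>r$.*

*(b) There is a model problem with $\varkappa=\infty$.*

These examples use the curvature of $C$. One more constraint makes it unnecessary.

**Theorem 2.2. (Three constraints, $C=X$)** *Let $r\ge1$, $p=2r+1$ and $C=X=\mathcal I=\mathbb R^{4p^2+p}$. There are quadratic forms $f,F_1,F_2,F_3$ such that $f>0$ at every nonzero solution of $F(x)=0$, and $\varkappa>r$ at $x_0=0$.*

In neither theorem can the number of constraints be lowered.

**Theorem 2.3.** *If $k=1$, then $\varkappa\le4$ for every closed $C$ and every $\mathcal I$. If $k=2$ and $C=X=\mathcal I$, then $\varkappa\le18$.*

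With more constraints, the trivial bound $\varkappa\le\dim\mathcal I$ is close to the truth. Below, $c_k$ and $C_k$ denote positive constants depending only on $k$.

**Theorem 2.4.** *Let $n\ge2$.*

*(a) If $k\ge4$, there is a model problem with $\dim\mathcal I=n$ and $\varkappa\ge c_kn^{1-2/(k-1)}$.*

*(b) If $0<\eta<1$ and $k\ge16\eta^{-2}\ln n$, there is a model problem with $\dim\mathcal I=n$ and $\varkappa>(1-\eta)n$.*

A bound independent of the dimension does hold if a small violation is allowed. Suppose that $\mathcal I$ is normed and that

$$|L''_\lambda[y]|\le|\lambda|\,\|y\|^2\qquad\forall\lambda\in\mathbb R^{k+1},\ y\in\mathcal I.\tag{1}$$

Define $\varkappa(\varepsilon)$ as in Definition 1.2, with $\Lambda_\Pi$ replaced by

$$\Lambda^\varepsilon_\Pi=\{\lambda\in\Lambda:\ L''_\lambda[y]\ge-\varepsilon\|y\|^2\ \ \forall y\in\Pi\}.$$

**Theorem 2.5.** *Let $0<\varepsilon\le1/80$. Under (1), we have $\varkappa(\varepsilon)\le C_k\varepsilon^{-(k-1)/2}$. For $k\ge4$, there is a model problem, depending on $\varepsilon$, that satisfies (1) and has $\varkappa(\varepsilon)\ge c_k\varepsilon^{-(k-3)/2}$.*

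**Remark 1.** For $C=X$, the extremum principle is due to Arutyunov [2]. For the term with convex subsets of $O_C^2$, see [7]. At abnormal points, Arutyunov and Karamzin [3, 4] lowered the codimension to $k-1$, still with a subspace depending on the multiplier. The closest earlier examples are those of Arutyunov and of Anitescu [5] (see also [6]), in which no single multiplier serves all critical directions. We know of no earlier example in which $\varkappa$ is unbounded for fixed $k$.

**Remark 2.** We do not claim that the exponents of $\dim\mathcal I$ in these lower bounds are optimal. The gap between the two exponents in Theorem 2.5 also remains open.

## 3. Proof of the main results

We construct forms with one negative direction each that are not simultaneously nonnegative on any subspace of small codimension. We then build a problem in which each of the corresponding multipliers is needed. The following theorem performs the second step by means of the curvature term. A form $q$ is called coercive if $q[y]\ge c|y|^2$ for some $c>0$.

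**Theorem 3.1.** *Let $A_0,\dots,A_k$ be continuous quadratic forms on a separable Hilbert space $Y$, with $A_0$ coercive. Put $A(z)=A_0+\sum_j z_jA_j$. Let $z^1,z^2,\dots$ be a bounded finite or countable family in $\mathbb R^k$, and suppose that each $A(z^i)$ is coercive on a closed subspace of codimension at most $k-1$. Let $\rho_i\in(0,1]$ and $R=1+\sup_i|z^i|$.*

*Then there is a model problem with $\mathcal I=Y$ such that:*

*(i) $\Lambda$ consists of the normalized vectors $(1,z)$ with $|z|\le R$, and $L''_{(1,z)}=2A(z)$ on $Y$;*

*(ii) for each $i$, there are $h_i\in\mathcal K$ and a convex $\mathcal T_i\subseteq O^2_C(0,h_i)$ with*

$$\Omega((1,z);h_i,\mathcal T_i)=2(\rho_i^2-|z-z^i|^2)\qquad\text{for }|z|\le R.$$

*The problem is finite-dimensional if $\dim Y<\infty$ and the family is finite.*

**Proof.** Choose $c,\omega,M>0$ such that

$$A_0[y]\ge c|y|^2,\qquad |A(z)[y]-A(z')[y]|\le\omega|z-z'||y|^2,\qquad cM^2>2R^2.$$

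Since $\dim(z^i)^\perp\ge k-1$, there is a continuous linear map $B_i:Y\to(z^i)^\perp$ on whose kernel $A(z^i)$ is coercive. After multiplying $B_i$ by a large number, we have

$$A(z^i)[y]+|B_iy|^2\ge c_i|y|^2,\qquad c_i>0.$$

Take $s_i>0$ with $s_iM\|B_i\|\le\min\{1,c_i/\omega\}$, and put

$$\beta_i=s_i+s_i^{-1},\qquad\mu_i=4R^2+\beta_iRM\|B_i\|.$$

Let $H$ be the Hilbert space of families $a=(a_i)$ with $\|a\|^2=\sum4^i\mu_i^2a_i^2<\infty$. Then $\sum\mu_i|a_i|\le\|a\|$, so all the series below define continuous polynomials.

On $X=\mathbb R\times\mathbb R^k\times H\times Y$, with $x=(u_0,u,a,y)$, define

$$C=\Big\{x:\ a_i\ge0\ \ \forall i,\quad u_0+\langle z,u\rangle\ge\sum_i(4R^2-|z-z^i|^2)a_i^2\ \ \forall\,|z|\le R\Big\},$$

$$f(x)=u_0+A_0[y]+\sum_i(\rho_i^2-4R^2)a_i^2+\pi(a),\qquad \pi(a)=\sum_j\mu_ja_j\sum_{l\ne j}a_l,$$

$$F(x)=u+(A_1[y],\dots,A_k[y])+\sum_i\beta_ia_iB_iy.$$

The coefficients $4R^2-|z-z^i|^2$ are nonnegative. Hence $C$ is closed and convex, and $Y$ is invariant. The projection of $C$ onto the variables $(u_0,u)$ is the cone $u_0\ge R|u|$. Since $f'(0)x=u_0$ and $F'(0)x=u$, this gives $F'(0)C=\mathbb R^k$ and (i).

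We next check minimality. For feasible $x$ and $|z|\le R$,

$$f(x)=f(x)+\langle z,F(x)\rangle\ge\Phi(z):=A(z)[y]+\sum_j\Big((\rho_j^2-|z-z^j|^2)a_j^2+\beta_ja_j\langle z,B_jy\rangle\Big)+\pi(a).$$

If $(a,y)=0$, then $u=0$ and $f(x)=u_0$, which is positive unless $x=0$. If $(a,y)\ne0$, there are three cases.

1. No $a_j$ exceeds the sum of the other coordinates. Then $\pi(a)\ge4R^2\sum a_j^2$, so $\Phi(0)\ge c|y|^2+3R^2\sum a_j^2>0$.

2. Some $a_i$ exceeds the sum of the others, and $|y|\ge Ma_i$. Then $\sum a_j^2\le2a_i^2$, so $\Phi(0)\ge(cM^2-2R^2)a_i^2>0$.

3. Some $a_i$ exceeds the sum of the others, and $|y|<Ma_i$. Take $z=z^i+s_iB_iy/a_i$. The choice of $s_i$ gives $|z|\le R$ and
$$A(z)[y]\ge A(z^i)[y]-c_i|y|^2\ge-|B_iy|^2.$$
Since $B_iy\perp z^i$, the summand with $j=i$ equals $\rho_i^2a_i^2+|B_iy|^2$. Each other summand is at least $-\mu_ja_ja_i$, while $\pi(a)\ge\sum_{j\ne i}\mu_ja_ja_i$. Thus $\Phi(z)\ge\rho_i^2a_i^2>0$.

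Therefore zero is the unique global minimizer.

For (ii), put $h_i=(0,0,e_i,0)$ and

$$\mathcal T_i=\{(w_0,\bar w,0,0):\ w_0+\langle z,\bar w\rangle\ge2(4R^2-|z-z^i|^2)\ \ \forall\,|z|\le R\}.$$

This set is nonempty and convex, and $\varepsilon h_i+\frac12\varepsilon^2\mathcal T_i\subseteq C$ for all $\varepsilon>0$. So $h_i\in\mathcal K$ and $\mathcal T_i\subseteq O^2_C(0,h_i)$. A smooth concave function is the minimum of its affine majorants, whence

$$-\sigma(-L'_{(1,z)},\mathcal T_i)=2(4R^2-|z-z^i|^2).$$

Adding $L''_{(1,z)}[h_i]=2(\rho_i^2-4R^2)$ proves (ii). ∎

In this problem, every element of $\operatorname{conv}\Lambda_\Pi$ is a positive multiple of some $(1,z)$ with $|z|\le R$ and $A(z)\ge0$ on $\Pi$. Consequently,

$$\Lambda_\Pi\text{ is adequate}\ \Longrightarrow\ \forall i\ \exists z:\ \ |z-z^i|\le\rho_i,\quad A(z)\ge0\text{ on }\Pi.\tag{2}$$

The rest of the argument has five stages. Stage I constructs a family of forms with two parameters. Stages II and III use it to prove Theorems 2.1 and 2.2. Stage IV treats larger $k$, and Stage V proves the upper bounds.

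**STAGE I.** Fix $r\ge1$ and put

$$p=2r+1,\qquad d=2p,\qquad m=d(d+1)/2=2p^2+p.$$

Proposition A in the Appendix provides a pencil $S(t)=S_0+tS_1$ of symmetric $d\times d$ matrices. Its largest eigenvalue $\varphi(t)$ is convex on $\mathbb R$. On an interval $[-\tau,\tau]$, this eigenvalue is simple and analytic, and it has a continuous semialgebraic unit eigenvector $v(t)$. Since $\varphi''(0)=2$, we may decrease $\tau$ so that

$$|\tfrac12\varphi''(t)-1|\le\frac1{8m}\qquad\text{for }|t|\le\tau.\tag{3}$$

Let $Y$ be the Euclidean space of $d\times p$ matrices, so that $\dim Y=2p^2$. We write $v\otimes\zeta=v\zeta^{\mathsf T}$.

**Lemma 3.2.** *There are unit vectors $\xi_1,\dots,\xi_m\in\mathbb R^p$ and $\theta>0$ with the following property. For every subspace $\Pi\subseteq Y$ of codimension at most $r$ and all $t'_1,\dots,t'_m\in[-\tau,\tau]$, there are an index $i$ and a unit vector $\zeta$ such that*

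$$v(t'_i)\otimes\zeta\in\Pi,\qquad\langle\xi_i,\zeta\rangle\ge\theta.$$

**Proof.** Let $\mathcal B\subseteq(\mathbb R^p)^m$ consist of all tuples

$$\Big(\sum_{l=1}^r\alpha_{il}U_l^{\mathsf T}v(t'_i)\Big)_{i=1}^m,\qquad U_l\in Y,\quad \alpha_{il}\in\mathbb R,\quad |t'_i|\le\tau.$$

This set and its closure are semialgebraic, of dimension at most $rdp+mr+m$ (see [8, §2.8]). Since $dp<m$, this number is less than $m(2r+1)=mp$.

Choose $(\xi_i)$ outside the closure of $\mathcal B$, with every $\xi_i\ne0$. The set $\mathcal B$ is invariant under nonzero rescaling of each component, so we may take $|\xi_i|=1$. Let $\theta$ be the distance from $(\xi_i)$ to $\mathcal B$ in the norm $\max_i|\cdot|$.

Given $\Pi$, let $U_1,\dots,U_r$ span $\Pi^\perp$, and put $V_i=\operatorname{span}_l\{U_l^{\mathsf T}v(t'_i)\}$. Then $V_1\times\dots\times V_m\subseteq\mathcal B$, so $\operatorname{dist}(\xi_i,V_i)\ge\theta$ for some $i$. Take for $\zeta$ the normalized projection of $\xi_i$ onto $V_i^\perp$. ∎

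By Proposition A, we can choose nodes $t_1,\dots,t_m$, as close to zero as we wish, such that

$$|t_i|\le\frac{\tau}{4\sqrt m}\tag{4}$$

and the matrices $v_iv_i^{\mathsf T}$, where $v_i=v(t_i)$, form a basis of the symmetric matrices. In particular, the nodes are distinct.

Let $E_1,\dots,E_m$ be the dual basis, and define a quadratic form on $Y$ by

$$E[y]=\sum_i\operatorname{tr}\Big(y^{\mathsf T}E_i\,y\,\big(\tfrac12\theta^2\,\mathrm{Id}-\xi_i\xi_i^{\mathsf T}\big)\Big).$$

Then

$$E[v_i\otimes\zeta]=\tfrac12\theta^2|\zeta|^2-\langle\xi_i,\zeta\rangle^2.\tag{5}$$

For $\delta>0$, put

$$G(t,s)[y]=s|y|^2-\operatorname{tr}(y^{\mathsf T}S(t)y),\qquad A_\delta(t,s)=G(t,s)+\delta E,\qquad\ell_i(y)=v_i^{\mathsf T}y\,\xi_i.$$

For $|t|\le\tau$, the form $G(t,\varphi(t))$ is nonnegative and has kernel $v(t)\otimes\mathbb R^p$.

**Lemma 3.3.** *(a) For all small $\delta$, each form $A_\delta(t_i,\varphi(t_i))$ is positive definite on $\operatorname{Ker}\ell_i$.*

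*(b) There is $\rho\in(0,\tau/2]$, independent of $\delta$, with the following property. For every $\Pi\subseteq Y$ of codimension at most $r$, there is an index $i$ such that $A_\delta(t,s)$ takes a negative value on $\Pi$ whenever $|t-t_i|\le\rho$ and $s\le\varphi(t)$.*

*(c) The functionals $\ell_i$ span a space of dimension greater than $r$.*

**Proof.** By (5), $E$ is positive definite on $\operatorname{Ker}G(t_i,\varphi(t_i))\cap\operatorname{Ker}\ell_i$. Compactness of the unit sphere now gives (a).

Choose $\rho$ so that $|E[v(t)\otimes\zeta]-E[v_i\otimes\zeta]|\le\theta^2/4$ whenever $|\zeta|=1$ and $|t-t_i|\le\rho$. Suppose that (b) fails for some $\Pi$. Then, for every $i$, there are $t'_i$ and $s'_i$ with $|t'_i-t_i|\le\rho$, $s'_i\le\varphi(t'_i)$ and $A_\delta(t'_i,s'_i)\ge0$ on $\Pi$. But the vector $y=v(t'_i)\otimes\zeta\in\Pi$ from Lemma 3.2 satisfies

$$A_\delta(t'_i,s'_i)[y]=s'_i-\varphi(t'_i)+\delta E[y]\le-\delta\theta^2/4,$$

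a contradiction.

If (c) failed, then $\Pi=\bigcap_i\operatorname{Ker}\ell_i$ would contradict (a) and (b). ∎

**STAGE II.** We prove Theorem 2.1. Let $\kappa>0$. Choose the nodes with $|t_i|\le\kappa/2$, and fix $\delta$ as in Lemma 3.3(a). For small $\gamma>0$, put

$$\hat A(t,s)[y]=\gamma A_\delta(t,s/\gamma)[y]=s|y|^2+\gamma A_\delta(t,0)[y].$$

Call $(t_i,\gamma\varphi(t_i))$ the *marked points*. If $\gamma$ is small enough, they lie within distance $\kappa$ of the origin, and

$$\big|\hat A(t,s)[y]-s|y|^2\big|\le\kappa|y|^2\qquad\text{for }|t|\le2.\tag{6}$$

At each marked point, $\hat A$ is positive definite on a hyperplane.

Consider the minimum of $\hat A[y]$ over all marked points and all unit vectors $y\in\Pi$. This is a continuous function of $\Pi$ on the Grassmannian of subspaces of codimension $r$, and it is negative by Lemma 3.3(b). By compactness, there is $\hat\rho\in(0,1]$ with the following property:

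$(*)$ For every $\Pi$ of codimension at most $r$, there is a marked point such that $\hat A$ takes a negative value on $\Pi$ at every point within distance $\hat\rho$ of it.

We now arrange these families, one for each $r$, along a circle. Put

$$\nu_r=(\cos\tfrac1r,\sin\tfrac1r),\qquad\Delta_r=\inf_{r'\ne r}(1-\langle\nu_r,\nu_{r'}\rangle)\in(0,1).$$

Let $\hat A_r$, on the space $Y_r$, be the family constructed above with $\kappa=\Delta_r/4$. Transport it and its marked points by an isometry of the plane:

$$A^r(z)=\hat A_r\big(\langle z,\nu_r^\perp\rangle,\ 1-\langle z,\nu_r\rangle\big).$$

Here $\nu_r^\perp$ is a unit vector orthogonal to $\nu_r$. The marked points of $A^r$ lie within distance $\Delta_r/4$ of $\nu_r$. By (6),

$$\big|A^r(z)[y]-(1-\langle z,\nu_r\rangle)|y|^2\big|\le\tfrac14\Delta_r|y|^2\qquad\text{for }|z|\le2.\tag{7}$$

In particular, $A^r(0)[y]\ge\frac34|y|^2$. Apply Theorem 3.1 to $A^r$ and its marked points, with all radii equal to $\hat\rho$. Then (2) and $(*)$ give $\varkappa>r$, which proves (a).

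For (b), let $A(z)=\bigoplus_rA^r(z)$ on the Hilbert sum $Y=\bigoplus_rY_r$. By (7), its coefficients are continuous forms and $A(0)$ is coercive. If $z$ is a marked point of $A^r$ and $r'\ne r$, then

$$A^{r'}(z)[y]\ge\big(1-\langle\nu_r,\nu_{r'}\rangle-\tfrac14\Delta_r-\tfrac14\Delta_{r'}\big)|y|^2\ge\tfrac12\Delta_r|y|^2.$$

Hence $A(z)$ is coercive on a closed hyperplane of $Y$.

Apply Theorem 3.1 to all the marked points, each with the radius $\hat\rho$ of its own block. Suppose that $\Pi\subseteq Y$, closed or not, has codimension at most $r$. Then $\Pi\cap Y_r$ has codimension at most $r$ in $Y_r$. By $(*)$ and (2), the set $\Lambda_\Pi$ is not adequate. Thus $\varkappa=\infty$.

**STAGE III.** We prove Theorem 2.2, using the notation of Stage I. Let $l_{ij}(t)$ be the affine function interpolating $\varphi$ at $t_i$ and $t_j$, or the tangent at $t_i$ if $i=j$. Put $g_{ii}=\frac12$ and $g_{ij}=1$ for $i\ne j$. For $a\in\mathbb R^m$, let

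$$W(t,s)[a]=-\sum_{i,j}g_{ij}\,(s-l_{ij}(t))\,a_ia_j.$$

On $X=\mathbb R^m\times Y$, which has dimension $4p^2+p$, define four quadratic forms by

$$f+tF_1+sF_2=A_\delta(t,s)[y]+W(t,s)[a]\quad\forall t,s,\qquad F_3=\sum_ia_i\ell_i(y).$$

In particular, $F_2=|y|^2-\sum g_{ij}a_ia_j$.

We first show that, for every $a$, some $t\in[-\tau,\tau]$ satisfies

$$W(t,\varphi(t))[a]\ge\tfrac14\sum_i(t-t_i)^2a_i^2.\tag{8}$$

Put $b_i=(t-t_i)a_i$. The interpolation remainder is $\varphi(t)-l_{ij}(t)=\frac12\varphi''(\tilde t)(t-t_i)(t-t_j)$ for some $\tilde t\in[-\tau,\tau]$. By (3),

$$W(t,\varphi(t))[a]\ge\tfrac12|b|^2-\Big(\sum b_i\Big)^2-\frac1{8m}\Big(\sum|b_i|\Big)^2\ge\tfrac38|b|^2-\Big(\sum b_i\Big)^2.$$

The sum $\sum b_i$ is affine in $t$. If it has a zero in $[-\tau,\tau]$, then (8) holds there. Otherwise, at one of the endpoints its absolute value is at most its absolute value at $t=0$, which is at most $\tau|a|/4$ by (4). At that endpoint $|b|\ge3\tau|a|/4$. Hence $(\sum b_i)^2\le|b|^2/9$, and (8) follows again.

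*Minimality.* Suppose that, along a sequence $\delta\to0$, there are nonzero feasible points with $f\le0$. The equation $F_2=0$ gives $|y|^2\le m|a|^2$, so we may normalize $|a|=1$. With $t$ as in (8),

$$0\ge f\ge G(t,\varphi(t))[y]+\tfrac14\sum_i(t-t_i)^2a_i^2+\delta E[y].$$

The first two terms on the right are nonnegative. Hence they tend to zero, and $E[y]\le0$.

Let $(a^*,y^*,t^*)$ be a limit point. Then $t^*=t_i$, $a^*=\pm e_i$ and $y^*=v_i\otimes\zeta$ for some $i$ and $\zeta$. The equations $F_2=F_3=0$ give $|\zeta|^2=\frac12$ and $\langle\xi_i,\zeta\rangle=0$. By (5), $E[y^*]>0$, a contradiction. So, for all small $\delta$, we have $f>0$ at every nonzero feasible point.

The function $\varphi-l_{ii}$ is convex, vanishes at $t_i$, and is positive at $t_i\pm\rho$. Let $\|E\|=\max_{|y|=1}|E[y]|$. We fix $\delta$ so small that, in addition, for all $i$ and all $t\in\mathbb R$,

$$\varphi(t)-l_{ii}(t)\le\delta\|E\|\ \Longrightarrow\ |t-t_i|\le\rho.\tag{9}$$

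*Inadequacy.* Let $\Pi\subseteq X$ have codimension at most $r$, and put $\Pi'=\Pi\cap Y$. Since $p>r$,

$$\forall v\in\mathbb R^d\ \ \exists\zeta:\quad|\zeta|=1,\quad v\otimes\zeta\in\Pi'.\tag{10}$$

Take the index $i$ given for $\Pi'$ by Lemma 3.3(b), and put $h=(e_i,0)$. Here $\mathcal K=X$, and $\Omega(\lambda;h,\{0\})=2L(h,\lambda)$ is linear in $\lambda$. It therefore suffices to show that $L(h,\lambda)<0$ for all $\lambda\in\Lambda_\Pi$. Suppose, on the contrary, that $\lambda\in\Lambda_\Pi$ and $L(h,\lambda)\ge0$.

Assume first that $\lambda_0>0$, and put $t=\lambda_1/\lambda_0$, $s=\lambda_2/\lambda_0$. The inequality $L(h,\lambda)\ge0$ gives $s\le l_{ii}(t)\le\varphi(t)$. Also, $A_\delta(t,s)\ge0$ on $\Pi'$. Applying (10) to a unit eigenvector of $S(t)$ for $\varphi(t)$, we get $s\ge\varphi(t)-\delta\|E\|$. By (9), $|t-t_i|\le\rho$, which contradicts the choice of $i$.

Assume now that $\lambda_0=0$. By (10), the matrix $D=\lambda_2\mathrm{Id}-\lambda_1S_1$ is positive semidefinite. Since $\varphi'(t_i)=v_i^{\mathsf T}S_1v_i$, we have $L(h,\lambda)=-\frac12v_i^{\mathsf T}Dv_i$. Therefore $Dv_i=0$.

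If $\lambda_1\ne0$, then $v_i$ is an eigenvector of both $S_1$ and $S(t_i)$. The simple eigenvalue $\varphi$ is then affine near $t_i$, contrary to (3). Hence $\lambda_1=\lambda_2=0$, and one of $\pm F_3$ is nonnegative on $\Pi$. But, by Lemma 3.3(c), both of these forms have negative index greater than $r$. This contradiction proves Theorem 2.2.

**STAGE IV.** We prove Theorem 2.4 and the lower bound in Theorem 2.5. Let $0<\delta<1$, and suppose that unit vectors $z^1,\dots,z^n\in\mathbb R^k$ satisfy

$$\delta<1-\langle z^i,z^j\rangle\le\Gamma\qquad(i\ne j).$$

On $Y=\mathbb R^n$, put

$$A(z)[y]=\sum_j(1-\delta-\langle z,z^j\rangle)\,y_j^2.$$

The form $A(0)$ is coercive, and $A(z^i)$ is positive definite on $\{y_i=0\}$. So Theorem 3.1 applies, with $R=2$.

Let $\Pi$ have codimension $r<n$. The orthogonal projection onto $\Pi$ has trace $n-r$. Hence there are an index $i$ and a unit vector $y\in\Pi$ with $y_i^2\ge1-r/n$. For this vector,

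$$A(z)[y]\le\Gamma r/n-\delta+|z-z^i|.\tag{11}$$

For $\delta\le\frac14$, the unit sphere contains at least $c_k\delta^{-(k-1)/2}$ points at mutual distances at least $2\sqrt\delta$. For such points take $\Gamma=2$ and $\rho_i=\delta/4$. Then (11) gives

$$A(z)[y]\le-\delta/4\qquad\text{if }r\le n\delta/4\text{ and }|z-z^i|\le\rho_i.\tag{12}$$

By (2), $\varkappa>n\delta/4$. Taking $\delta$ to be a small multiple of $n^{-2/(k-1)}$ proves Theorem 2.4(a).

For Theorem 2.5, use the same construction with $\delta=20\varepsilon$ and $n\ge c_k\delta^{-(k-1)/2}$. Divide $f$ and $F$ by $3$, so that (1) holds. An element of $\operatorname{conv}\Lambda_\Pi^\varepsilon$ has the form $\lambda_0(1,z)$ with $\lambda_0\ge1/\sqrt5$. On $\Pi$, it therefore satisfies

$$A(z)[y]\ge-\tfrac32\sqrt5\,\varepsilon|y|^2\ge-4\varepsilon|y|^2.$$

Since $\delta/4=5\varepsilon$, inequality (12) and Theorem 3.1(ii) give $\varkappa(\varepsilon)>n\delta/4$. This is the required bound.

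For Theorem 2.4(b), choose the $z^i$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, the probability that $|\langle z^i,z^j\rangle|\ge\eta/2$ for some $i\ne j$ is at most $n(n-1)e^{-k\eta^2/8}<1$. We may therefore take $\delta=1-\eta/2$, $\Gamma=1+\eta/2$ and $\rho_i=\eta^2/4$. If $r\le(1-\eta)n$ and $|z-z^i|\le\rho_i$, the right side of (11) is at most $-\eta^2/4$. The claim follows from (2).

**STAGE V.** It remains to prove the upper bounds. Let $Z$ be the set of unit vectors $\lambda\in\operatorname{span}\Lambda$ for which $L''_\lambda$ has negative index at most $k$ on $\mathcal I$. This set is compact and contains $\Lambda(x_0,\mathcal I)$. For each $\lambda\in Z$, choose a subspace $\Pi_\lambda\subseteq\mathcal I$ of codimension at most $k$ on which $L''_\lambda\ge0$.

*Theorem 2.3.* Suppose first that $\dim\operatorname{span}\Lambda\le2$. A compact subset of a circle lies in the convex cone generated by at most four of its points. Let $\Pi$ be the intersection of the corresponding subspaces $\Pi_\lambda$. Then $\Lambda(x_0,\mathcal I)\subseteq\Lambda_\Pi$, and the extremum principle gives $\varkappa\le4k$. This covers $k=1$. It also covers $k=2$, $C=X$, unless $f'(x_0)=0$ and $F'(x_0)=0$.

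In that remaining case, $\Lambda$ is the hemisphere $\lambda_0\ge0$, and $L'_\lambda=0$. We use the following theorem of Arutyunov and Karamzin [3], which is needed nowhere else in this paper.

*Let $C=X$ be finite-dimensional, and let $x_0$ be a local minimizer at which $F'(x_0)$ is not surjective. Then, for each $h\in\mathcal K$, there is $\lambda\in\Lambda$ such that $L''_\lambda[h]\ge0$ and $L''_\lambda$ is nonnegative on a subspace of codimension at most $k-1$.*

In our case, it follows that the multipliers of negative index at most one form an adequate set, whatever the dimension of $X$. Indeed, suppose this fails at some $h$. The compact set $\{\lambda\in\Lambda:L''_\lambda[h]\ge0\}$ is then covered by finitely many open sets, on each of which $L''_\lambda$ is negative definite on a fixed plane. Restricting the problem to the span of $x_0$, $h$ and these planes contradicts the quoted theorem.

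If $L''_\lambda\ge0$ on $X$ for some $\lambda\in\Lambda$, then $\varkappa=0$. Otherwise, zero is interior to the convex hull of $(1,0,0)$ and the vectors $(f''(x_0)[x],F''(x_0)[x])\in\mathbb R^3$, $x\in X$. By Steinitz's theorem, six of these vectors suffice. Thus there are $x^1,\dots,x^6$ such that every $\lambda\in\Lambda$ has $L''_\lambda[x^j]<0$ for some $j$.

Let $\Pi$ consist of the vectors orthogonal to every $x^j$ with respect to all three Hessians. Its codimension is at most $18$. If $\lambda\in\Lambda$ and $L''_\lambda[y]<0$ for some $y\in\Pi$, then $L''_\lambda$ is negative definite on a plane $\operatorname{span}\{x^j,y\}$. Hence $\Lambda_\Pi$ contains every multiplier of negative index at most one, and $\varkappa\le18$.

*The upper bound in Theorem 2.5.* Project $Z$ radially onto the boundary of the cube $[-1,1]^{k+1}$, and let $Z'$ be the part of the image lying in one facet. By the theorem of Bronshtein and Ivanov [9], a compact convex subset of $[-1,1]^k$ is within Hausdorff distance $\varepsilon/2$ of a polytope with at most $C_k\varepsilon^{-(k-1)/2}$ vertices.

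Apply this to $\operatorname{conv}Z'$. Move the vertices to their nearest points in $\operatorname{conv}Z'$, and express those points by Carathéodory's theorem. After increasing $C_k$, we obtain at most $C_k\varepsilon^{-(k-1)/2}$ points of $Z'$ whose convex hull is within distance $\varepsilon$ of every point of $Z'$.

Do this for all $2(k+1)$ facets, and let $\Pi$ be the intersection of the corresponding subspaces $\Pi_\lambda$. Radial projection multiplies a unit vector by a factor of at least one. So every $\lambda\in Z$ is within distance $\varepsilon$ of some $\lambda'$ with $L''_{\lambda'}\ge0$ on $\Pi$. By (1), $\Lambda(x_0,\mathcal I)\subseteq\Lambda^\varepsilon_\Pi$, and the extremum principle completes the proof. ∎

## 4. Appendix

The spanning property below is a form of the classical linear independence of the first minors of a symmetric determinantal representation of a plane curve (compare Dixon [10]). We give a direct proof.

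**Proposition A.** *Let $d\ge2$. There are real symmetric $d\times d$ matrices $S_0,S_1$ and $\tau>0$ with the following properties. The largest eigenvalue $\varphi(t)$ of $S(t)=S_0+tS_1$ is simple for $|t|\le\tau$, and $\varphi''(0)=2$. If $v(t)$ is a continuous unit eigenvector for $\varphi(t)$, then, on every open subinterval of $[-\tau,\tau]$, the matrices $v(t)v(t)^{\mathsf T}$ span all symmetric matrices.*

**Proof.** Consider two conditions on a pair of complex symmetric matrices.

($\alpha$) The form $\det(s\,\mathrm{Id}-wS_0-tS_1)$ is irreducible over $\mathbb C$.

($\beta$) The coefficients $M_{j,b}$ of $t^b$ in $S(t)^j$, for $0\le b\le j\le d-1$, are linearly independent, and hence form a basis of the symmetric matrices.

Both conditions are Zariski open. We check that each can be satisfied.

For ($\alpha$), let $U$ be the upper shift matrix, $V$ the matrix unit in position $(d,1)$, and $J$ the matrix with ones on the antidiagonal. The matrices $JU$ and $JV$ are symmetric. Write $J=P^{\mathsf T}P$ over $\mathbb C$. Then $S_0=PUP^{-1}$ and $S_1=PVP^{-1}$ are symmetric, and the determinant equals $s^d-tw^{d-1}$, which is irreducible.

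For ($\beta$), take $S_0=\operatorname{diag}(1,\dots,d)$, and let $S_1$ be the adjacency matrix of the path $1,\dots,d$. The entries of $M_{j,b}$ vanish at distance greater than $b$ from the diagonal. Its $(i,i+b)$ entry is the sum of all monomials of degree $j-b$ in $i,\dots,i+b$, which is the divided difference of $x^j$ at these nodes.

In a nontrivial linear relation among the $M_{j,b}$, consider the largest $b$ that occurs. It yields a nonzero polynomial $\sum_{j=b}^{d-1}c_jx^j$ whose consecutive divided differences of order $b$ all vanish. This polynomial agrees at $d$ points with one of degree less than $b$, which is impossible.

Real pairs are Zariski dense, so some real pair satisfies both conditions. For this pair, $\chi(t,s)=\det(s\,\mathrm{Id}-S(t))$ is irreducible. Its discriminant in $s$ is therefore nonzero, and the eigenvalues are simple for all but finitely many $t$. The convex function $\varphi$ is not affine on any interval, since $\chi$ has no linear factor. Choose $t_*$ at which the eigenvalues are simple and $\varphi''(t_*)>0$.

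Suppose that a symmetric matrix $Q$ satisfies $v(t)^{\mathsf T}Qv(t)=0$ on an interval near $t_*$. The adjugate of $\varphi(t)\mathrm{Id}-S(t)$ is a multiple of $v(t)v(t)^{\mathsf T}$. Hence the polynomial

$$\operatorname{tr}\big(Q\operatorname{adj}(s\,\mathrm{Id}-S(t))\big)$$

has infinitely many zeros in common with $\chi$, and so it is divisible by $\chi$. Its degree in $s$ is less than $d$, so it is zero. Expanding $(s\,\mathrm{Id}-S(t))^{-1}$ in powers of $1/s$, we obtain $\operatorname{tr}(QS(t)^j)=0$ for all $j$ and $t$. By ($\beta$), $Q=0$. This proves the spanning property.

Finally, replace $S(t)$ by $2S(t+t_*)/\varphi''(t_*)$ and take $\tau$ small. ∎
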